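# Tight sample complexity of Gaussian least squares by stochastic approximation in random and adaptively chosen subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how much is lost when stochastic approximation in $N$ dimensions sees each sampled cost only on a $k$-dimensional affine subspace, selected before the sample is drawn. The problem is least squares with independent standard Gaussian features and a minimizer in the unit ball. Without observation noise, and for every $1\le k<N$ with $N\ge3$, a small mean square error $\epsilon$ requires a number of samples of exact order $N+(N-k)\log(1/\epsilon)/\log\frac{N}{N-k}$. If the subspaces are chosen independently of the data, the factor $N-k$ multiplying $\log(1/\epsilon)$ becomes $N$. We find the leading constants when $1\ll k\ll N$ and when $3\le N-k\ll N$. We also find the exact order under Gaussian observation noise, and over ellipsoids with polynomially decaying axes in Hilbert space. The lower bounds allow unlimited memory and computation. They follow from a delayed form of Hardy's inequality.

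*Key words:* Stochastic approximation, Hilbert spaces, random subspaces, lower bounds, Hardy's inequality.

## 1 Introduction

Let $\xi$ be uniformly distributed on $B=(0,1)$ and let $\mathscr H=L^2(B)$. Splitting the binary digits of $\xi$ yields functions $\varphi_1,\varphi_2,\ldots$ such that the $\varphi_i(\xi)$ are independent standard normal variables. These functions are orthonormal in $\mathscr H$. Write $f_x=\sum x(i)\varphi_i$. For an unknown $\theta\in\Re^N$ consider the cost $h(u,z)=(u-f_\theta(z))^2$, so that
$$\mathbb E[h(f_x(\xi),\xi)]=\|x-\theta\|^2 .$$
This is a perfectly conditioned instance of the problem of Kulkarni and Borkar [9]. Their algorithm takes Newton-type steps in random subspaces whose dimension $k$ is of order $\log N$. We ask how fast any method restricted to $k$-dimensional subspaces can be, and whether random subspaces are the right ones.

**Assumption 1.1** *The $n$th sampled cost is $x\mapsto(Y_n-\langle\Phi_n,x\rangle)^2$, where*
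$$\Phi_n=(\varphi_i(\xi_n))_{i\le N},\qquad Y_n=\langle\Phi_n,\theta\rangle+\nu g_n .$$
*The $\xi_n$ are copies of $\xi$, the $g_n$ are standard normal, and all are independent. The noise level $\nu\ge0$ is known.*

**Definition 1.1 (Subspace scheme)** *At time $n$ a scheme selects a base point $x_n$ and an orthogonal projection $P_n$ of rank $k$. It then observes only*
$$\psi_n=P_n\Phi_n,\qquad r_n=Y_n-\langle\Phi_n,x_n\rangle .$$
*The selections and the final output $\widehat\theta$ are Borel functions of the preceding observations and an independent random seed. The scheme is* oblivious *if the $P_n$ depend on the seed alone. Its base points may still depend on the data.*

The sampled cost at $x_n+v$, for $v\in\mathrm{Range}(P_n)$, is $(r_n-\langle\psi_n,v\rangle)^2$. So a scheme learns the sampled cost on the whole affine subspace, with its gradient and Hessian there. It does not see $\xi_n$ itself.

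**Definition 1.2 (Sample complexity)** *A scheme has accuracy $\epsilon$ if $\mathbb E\|\widehat\theta-\theta\|^2\le\epsilon$ whenever $\|\theta\|\le1$. The least number of samples that permits accuracy $\epsilon$ is denoted by $n_{\rm ad}(\epsilon)$ for general schemes and by $n_{\rm ob}(\epsilon)$ for oblivious ones.*

Throughout,
$$m=N-k,\qquad Q_n=I-P_n,\qquad \ell=\log(N/m).$$
We call $\mathrm{Range}(Q_n)$ the *hidden subspace*. The letter $C$ denotes an absolute constant, and $\asymp$ denotes equality up to absolute constant factors.

Our main result is that, for $N\ge3$, $1\le k<N$ and $\epsilon\le10^{-5}$,
$$n_{\rm ad}(\epsilon)\asymp N+\frac m\ell\log\frac1\epsilon+\frac{\nu^2N^2}{k\epsilon},\qquad
n_{\rm ob}(\epsilon)\asymp N+\frac N\ell\log\frac1\epsilon+\frac{\nu^2N^2}{k\epsilon}.\tag{1}$$
The contribution lies in the two middle terms. Suppose $\nu=0$. Then $N$ complete samples determine $\theta$, yet hiding a single direction of each sample already limits every scheme to geometric convergence. At high accuracy, choosing subspaces without regard to the data costs a factor of exact order $N/(N-k)$. The scheme that gains this factor hides the directions of its own last $m$ steps.

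When $k\to\infty$ and $k=o(N)$, which includes the regime of [9], we show that the best possible decay exponent per sample is $(1+o(1))k/N^2$. A gradient step in random coordinates attains it. On this problem, therefore, neither Newton steps nor better subspaces can improve even the leading constant in that regime.

Section 2 reviews earlier work. Section 3 gives the algorithms and Section 4 the lower bounds. Section 5 combines them and treats the infinite dimensional problem. Section 6 concludes.

## 2 Background

### 2.1 Stochastic approximation in subspaces

The algorithm of [9] maintains a slow iterate and a fast correction. For a quadratic cost, its update of these iterates uses the current sample only through the projected gradient at their sum. With this sum as base point, the projected gradient is $-2r_n\psi_n$. The projections are computed from a random sketch of a matrix formed from the Hessian, and here the Hessian depends on neither $\theta$ nor the iterate. If the mean Hessian or separate Hessian samples are used for this purpose, the algorithm is an oblivious scheme, whatever its stepsizes and switching times. A version that sketches the full Hessian of the current sample is outside Definition 1.1.

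Random subspace Newton methods for deterministic objectives were later analysed in [7]. With sampled costs there is an additional obstacle: the error in the hidden subspace acts as noise on the visible one.

### 2.2 Regression from partial observations

The closest work is that of Schmidt-Hieber and Koolen [14], whose query model is the case $k=1$ of Definition 1.1. For $n\ge N^2$ they prove a lower bound of order $\min\{1,\nu^2N^2/n\}$ on the mean square error, and for large $n$ they match it up to logarithmic factors. This lower bound is zero when $\nu=0$. They also study nonadaptive queries, in which the base points too are fixed in advance. That class is much smaller than our oblivious class and does not permit geometric convergence.

Dexheimer and Schmidt-Hieber [4] obtain upper bounds of order $N^2/(kn)$ with $k$ forward gradient steps per sample. The last term of (1) is thus essentially due to [4,14]. Lower bounds polynomial in $1/\epsilon$ are also known for regression from a few attributes [3,8] and for optimization from a few function values per sample [5]. They do not determine a geometric rate.

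Geometric rates have been studied under a different restriction, namely complete samples and limited memory. Following Sharan, Sidford and Valiant [15], the preprints [11,12] give lower bounds of order $N\log(1/\epsilon)$ with $O(N^2)$ and $o(N^2)$ bits respectively. Our schemes have unlimited memory, so those results do not apply to them.

Bounding Fisher information under a prior is the van Trees method [6], which is used for constrained observations in [2]. In our problem the information in one observation has no uniform bound as $\nu\downarrow0$. We control it through Hardy's inequality and the information available many steps earlier. To do so we condition on a batch of exact equations, a device that also appears in [12].

## 3 The stochastic approximation algorithms

Write $e=\theta-x$ for the error of the current point. The basic identity is
$$r=\langle\psi,e\rangle+\zeta,\qquad \zeta=\langle Q\Phi,e\rangle+\nu g .\tag{2}$$
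Given the past, $\psi$ is standard normal in $\mathrm{Range}(P)$, and $\zeta$ is an independent centred normal variable of variance $\|Qe\|^2+\nu^2$.

### 3.1 Gradient steps in random subspaces

Let $P$ project on $k$ uniformly chosen coordinates, and replace $x$ by $x+\eta r\psi$. The calculation below is standard; compare [4].

**Lemma 3.1** *Let $1\le k\le N$ and let the noise variance be at most $\nu^2$. If $\mathbb E\|e\|^2\le b$, then $C(N^2/k)(1+\nu^2/b)$ steps with a suitable $\eta$ give $\mathbb E\|e\|^2\le b/2$. If $\nu=0$, each step with $\eta=1/(N+2)$ multiplies $\mathbb E\|e\|^2$ by $1-k/(N(N+2))$.*

**Proof :** Given $P$ and $e$,
$$\mathbb E[r\langle\psi,e\rangle]=\|Pe\|^2,\qquad \mathbb E[r^2\|\psi\|^2]\le k(\|e\|^2+\nu^2)+2\|Pe\|^2 .$$
Averaging over $P$, the new error $e^+$ satisfies
$$\mathbb E\|e^+\|^2\le\Big(1-\frac{2\eta k}N+\frac{\eta^2k(N+2)}N\Big)\mathbb E\|e\|^2+\eta^2k\nu^2,$$
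with equality if $\nu=0$. This gives the second claim. If $\eta\le1/(N+2)$, the mean square error after $t$ steps is at most $b\exp(-t\eta k/N)+\eta N\nu^2$. Take $1/\eta=N+2+4N\nu^2/b$ and $t=\lceil N\log4/(\eta k)\rceil$. □

Repeated halving therefore takes the mean square error from $b\ge\epsilon$ to $\epsilon$ within
$$C\,\frac{N^2}k\Big(1+\log\frac b\epsilon+\frac{\nu^2}\epsilon\Big)\tag{3}$$
samples.

### 3.2 Newton steps in two fixed subspaces

A *block Newton step* with integer parameter $\tau\ge1$ holds $x$ and $P$ fixed for $k+1+\tau$ samples. It then minimizes the sum of these sampled costs over $x+\mathrm{Range}(P)$. By (2) this is ordinary least squares. The inverse of a standard $k\times k$ Wishart matrix with $k+1+\tau$ degrees of freedom has mean $I/\tau$ [10]. Hence, given the past,
$$Qe^+=Qe,\qquad \mathbb E\big[(Pe^+)(Pe^+)^T\big]=\frac{\|Qe\|^2+\nu^2}\tau\,P.\tag{4}$$

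**Lemma 3.2** *Let $1\le m\le k$, $\tau\ge2m$ and $i\ge0$. There is an oblivious scheme with $(i+1)(k+1+\tau)$ samples and accuracy*
$$(1+k/\tau)(m/\tau)^i+(1+2k/\tau)\nu^2 .$$

**Proof :** Start at $0$ and make block Newton steps numbered $0,\ldots,i$. Let the hidden subspace alternate between two fixed, mutually orthogonal subspaces of dimension $m$. Let $v_j$ be the value of $\mathbb E\|Qe\|^2$ during step $j$. Then $v_0\le1$, and (4) gives $v_{j+1}=(m/\tau)(v_j+\nu^2)$. By induction $v_i\le(m/\tau)^i+\nu^2$. The final mean square error is $v_i+(k/\tau)(v_i+\nu^2)$. □

### 3.3 The sliding window algorithm

The preceding scheme spends about $N$ samples to make every visible direction accurate. However, only $m$ accurate directions are needed to reduce the noise in (2), and each sample supplies one.

**Algorithm 1.** Sliding window scheme, with parameter $i\ge0$

1. Set $x_1=0$ and choose orthonormal vectors $u_{1-m},\ldots,u_0$.
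2. For $n=1,\ldots,im$:
   - Take $\mathrm{span}\{u_{n-m},\ldots,u_{n-1}\}$ as the hidden subspace and observe $\psi_n,r_n$.
   - Set $u_n=\psi_n/\|\psi_n\|$ and $x_{n+1}=x_n+r_n\psi_n/\|\psi_n\|^2$.
3. Hide the span of the last $m$ vectors $u_j$, make one block Newton step with $\tau=k$, and output the result.

The update is of Kaczmarz type. It resembles the affine projection filter [13], which uses the last few complete feature vectors. Those vectors are not available here.

**Lemma 3.3** *Let $m\ge1$, $k\ge2m+2$ and $q=m/(k-2)$. Algorithm 1 uses $im+2k+1$ samples and has accuracy $4q^i+3\nu^2$.*

**Proof :** Let $e_n=\theta-x_n$ and $v_n=\mathbb E\|Q_ne_n\|^2$. By (2),
$$\langle u_n,e_{n+1}\rangle=-\zeta_n/\|\psi_n\| .$$
Since $\mathbb E\|\psi_n\|^{-2}=1/(k-2)$, this variable has second moment $d_n=(v_n+\nu^2)/(k-2)$.

Any $m+1$ consecutive $u_j$ are orthonormal, so the error along $u_j$ does not change while $u_j$ is hidden. Setting $d_j=\langle u_j,\theta\rangle^2$ for $j\le0$, we get
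$$v_n=\sum_{j=n-m}^{n-1}d_j .$$
We claim that $v_n\le\nu^2+2q^{\lceil n/m\rceil-1}$, and argue by induction using $q\le1/2$. For $n\le m$ we have $v_n\le1+q(2\nu^2+2)\le\nu^2+2$. For $n>m$ we have $v_n\le q(2\nu^2+2q^{\lceil n/m\rceil-2})$, which gives the claim.

In particular $v_{im+1}\le\nu^2+2q^i$. By (4) the output has mean square error $2v_{im+1}+\nu^2$. □

## 4 Lower bounds

A sample is informative when the error in the hidden subspace is small. We show that this error is limited by what was known $D$ steps earlier. The delay $D$ can be taken of order $m$ for every scheme, and of order $k$ for oblivious schemes.

### 4.1 Preliminaries

Let $N\ge3$ and draw $\theta$ from the centred normal law with covariance $I/(2N)$. For a scheme with $n$ samples put
$$\alpha=\mathbb P(\|\widehat\theta-\theta\|^2\le2\epsilon).$$
Markov's inequality gives $\mathbb P(\|\theta\|\le1)\ge1/2$. A second application shows that accuracy $\epsilon$ implies $\alpha\ge1/4$. We shall bound $\alpha$ from above. For this we may condition on the seed, so from now on the scheme is deterministic.

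Let $\mathscr F_t$ be generated by the first $t$ observations. For $y\in\Re^N$ define
$$\sigma_j(y)=\big(\nu^2+\|Q_j(y-x_j)\|^2\big)^{1/2},\qquad z_j(y)=\frac{r_j-\langle\psi_j,y-x_j\rangle}{\sigma_j(y)},$$
$$p_t(y)=\exp(-N\|y\|^2)\prod_{j\le t}\frac{\exp(-z_j(y)^2/2)}{\sigma_j(y)}.\tag{5}$$
An omitted argument means $y=\theta$. Each $\sigma_j$ is $1$-Lipschitz. By (2), given $\theta$ and $\mathscr F_{j-1}$, the variable $z_j$ is standard normal and independent of $\psi_j$.

Consider the reference measure that is Lebesgue measure in $y$ and, successively, standard normal on $\mathrm{Range}(P_j)$ in $\psi_j$ and Lebesgue measure in $r_j$. With respect to it, (5) is the joint density of $\theta$ and the data, up to a constant independent of $\nu$. If $m\ge1$ this also holds for $\nu=0$, by induction on $t$, because each set $\{y:\sigma_j(y)=0\}$ is then Lebesgue null. By Scheffé's lemma the joint law is continuous in total variation as $\nu\downarrow0$. A bound on $\alpha$ that does not involve $\nu$ therefore need only be proved for $\nu>0$.

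We assume $\nu>0$ in what follows. Then $p_t$ is smooth and positive, and is proportional to the density of $\theta$ given $\mathscr F_t$. Its score is
$$S_t=\nabla\log p_t(\theta)=-2N\theta+\sum_{j\le t}\frac{z_j\psi_j+(z_j^2-1)\nabla\sigma_j}{\sigma_j}.$$
Given $\theta$ and $\mathscr F_{j-1}$, the $j$th summand has mean zero and covariance $(P_j+2\nabla\sigma_j\nabla\sigma_j^T)/\sigma_j^2$. With $w_j=\mathbb E\sigma_j^{-2}$, it follows that
$$\mathbb E\|S_t\|^2\le J_t:=2N^2+(k+2)\sum_{j\le t}w_j,\tag{6}$$
$$\mathbb E[S_tS_t^T]\preceq A_tI,\qquad A_t:=2N+3\sum_{j\le t}w_j.\tag{7}$$

We use Hardy's inequality [1]: if $d\ge3$ and $u\in W^{1,2}(\Re^d)$, then
$$\int\frac{u(x)^2}{\|x\|^2}dx\le\frac4{(d-2)^2}\int\|\nabla u(x)\|^2dx .$$
Taking $u=\sqrt f$, a random vector $X$ with smooth positive density $f$ satisfies
$$\mathbb E\|X\|^{-2}\le(d-2)^{-2}\,\mathbb E\|\nabla\log f(X)\|^2.\tag{8}$$
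Small values of $m$ require a one dimensional substitute.

**Lemma 4.1** *Let $X$ have density $f$ on $\Re$. Suppose $\lambda\ge0$ is measurable and $f(x+v)\ge(1-|v|\lambda(x))f(x)$ for all $x,v$. Then $\mathbb E|X|^{-1/2}\le5\,\mathbb E\lambda(X)^{1/2}$.*

**Proof :** Let $G(a)=\mathbb P(|X|\le a)$ and $F(a)=\mathbb E\min\{1,2a\lambda(X)\}$. Shifting by $\pm2a$ shows that $[a,3a]$ and $[-3a,-a]$ each have probability at least $G(a)-F(a)$. Thus
$$3G(a)\le G(3a)+2F(a).$$
Integrate against $\frac12a^{-3/2}da$ over $(\delta,\infty)$. Denote the integral of $G$, which is finite, by $G_\delta$. The integral of $G(3a)$ is at most $\sqrt3\,G_\delta$, and that of $F$ is at most $2\sqrt2\,\mathbb E\lambda(X)^{1/2}$. Hence
$$(3-\sqrt3)\,G_\delta\le4\sqrt2\;\mathbb E\lambda(X)^{1/2}.$$
Finally $G_\delta\uparrow\mathbb E|X|^{-1/2}$ as $\delta\downarrow0$. □

The corresponding substitute for the score is
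$$\Lambda_t(y)=2N\|y\|+\sqrt N+4\sum_{j\le t}\frac{(1+\|\psi_j\|)(1+|z_j(y)|)^2}{\sigma_j(y)}.$$

**Lemma 4.2** *For all $y,v$ we have $p_t(y+v)\ge(1-\|v\|\Lambda_t(y))\,p_t(y)$. Moreover $H_t:=\mathbb E\Lambda_t^{1/2}$ satisfies*
$$H_0\le\sqrt{2N},\qquad H_t\le H_{t-1}+6N^{1/4}\,\mathbb E\sigma_t^{-1/2}.\tag{9}$$

**Proof :** We bound the ratio of each factor of (5) at $y+v$ to its value at $y$.

For the first factor the ratio is at least $1-\|v\|(2N\|y\|+\sqrt N)$. This follows from $\exp(-a)\ge1-a$ if $\|v\|\le N^{-1/2}$, and is trivial otherwise.

For the $j$th factor write $z=z_j(y)$ and $\delta=\|v\|(1+\|\psi_j\|)/\sigma_j(y)$. We claim that the ratio is at least $1-4\delta(1+|z|)^2$, and may assume $\delta\le1/4$. Then $\sigma_j(y+v)/\sigma_j(y)\in[1-\delta,1+\delta]$, and
$$|z_j(y+v)|\le\frac{|z|+\delta}{1-\delta}\le|z|+2\delta(1+|z|).$$
So minus the logarithm of the ratio is at most
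$$\delta+2\delta|z|(1+|z|)+2\delta^2(1+|z|)^2\le4\delta(1+|z|)^2,$$
proving the claim. The first assertion follows from $\prod(1-a_j)_+\ge1-\sum a_j$ for $a_j\ge0$.

For (9), note that $\mathbb E\Lambda_0\le\sqrt2N+\sqrt N\le2N$. Then use subadditivity of the square root and the conditional bounds $\mathbb E(1+\|\psi_t\|)^{1/2}\le\sqrt2N^{1/4}$ and $\mathbb E(1+|z_t|)\le2$. □

### 4.2 Hardy's inequality with a delay

Fix $0\le t\le t'<t+N$, and reveal the samples $t+1,\ldots,t'$ completely. That is, let $\mathscr G$ be generated by $\mathscr F_t$ and by $\Phi_j$, $g_j$, $\langle\Phi_j,\theta\rangle$ for $t<j\le t'$. These variables suffice to run the scheme up to time $t'$, so $\mathscr F_{t'}\subset\mathscr G$. Put
$$K=\{\Phi_{t+1},\ldots,\Phi_{t'}\}^\perp .$$

**Lemma 4.3** *Let $c\in\Re^N$ and $U,T\in\Re^{N\times d}$ be $\mathscr G$-measurable, with $U^TT=I_d$ and $\mathrm{Range}(T)\subset K$. Then*
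$$\mathbb E\|U^T(\theta-c)\|^{-2}\le(d-2)^{-2}\,\mathbb E\|T^TS_t\|^2\qquad\text{if }d\ge3,\tag{10}$$
$$\mathbb E|U^T(\theta-c)|^{-1/2}\le5\,\mathbb E(\|T\|\Lambda_t)^{1/2}\qquad\text{if }d=1.\tag{11}$$

**Proof :** The pairs $(\Phi_j,g_j)$ with $j>t$ are independent of $\theta$ and $\mathscr F_t$. Given $\mathscr G$, therefore, $\theta$ lies in a known translate of $K$, on which its density is proportional to $p_t$.

Set $X=U^T(\theta-c)$ and $b=\theta-TX$. By the hypotheses on $U$ and $T$, the pair $(b,X)$ gives affine coordinates on this translate, with $X$ ranging over $\Re^d$. So, given $\mathscr G$ and $b$, the density $f$ of $X$ is proportional to $x\mapsto p_t(b+Tx)$.

Now $\nabla\log f(X)=T^TS_t$. Also, by Lemma 4.2, $f$ satisfies the hypothesis of Lemma 4.1 with $\lambda(x)=\|T\|\Lambda_t(b+Tx)$ when $d=1$. Apply (8) or Lemma 4.1 conditionally and take expectations. □

The point $c$ may use all the data up to time $t'$, while the score on the right belongs to the earlier time $t$.

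### 4.3 Growth of information

**Proposition 4.1** *Let $N\ge3$, $1\le k\le N$, $\nu\ge0$ and $0<\epsilon\le10^{-5}$. Suppose a scheme with $n$ samples has accuracy $\epsilon$. Then*
$$n>\frac N2,\qquad n\ge\frac{\nu^2N^2}{432\,k\epsilon}.\tag{12}$$
*If $k<N$, then also*
$$(\lceil n/D\rceil+2)\log R\ge\log\frac1{144\epsilon}\tag{13}$$
*in each of the following cases, where $D$ is an integer.*

*(a) $m\ge3$, $1\le D\le m-2$ and $R=1+(k+2)D/(m-D-1)^2$.*

*(b) $D=m$ and $R=31^4m^4N$.*

*(c) The scheme is oblivious, $m\ge3$, $1\le D\le k-1$ and $R=1+27Dk/(m(k-D))$.*

*(d) The scheme is oblivious, $D=\lfloor N/2\rfloor$ and $R=19^4N^5$.*

**Proof :** *The output.* Apply Lemma 4.3 with $t=t'=n$ and $c=\widehat\theta$. With $U=T=I$, Markov's inequality gives $\alpha\le2\epsilon J_n/(N-2)^2$. Since $N-2\ge N/3$ and $J_n\le NA_n$,
$$\alpha\le36\epsilon\,J_n/J_0\le36\epsilon\,A_n/A_0.\tag{14}$$
With $U=T$ a fixed unit vector we get $\alpha\le5(2\epsilon)^{1/4}H_n$, and hence
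$$\alpha^4\le5000N^2\epsilon\,(H_n/H_0)^4.\tag{15}$$

*Proof of (12).* The second inequality is trivial if $\nu=0$. Otherwise $w_j\le\nu^{-2}$, so $J_n/J_0\le1+3kn/(2N^2\nu^2)$. Combine this with (14) and $\alpha\ge1/4$.

For the first inequality, with any $\nu\ge0$, suppose $n\le N/2$ and reveal all the samples. The component of $\theta$ in $K$ remains normal with covariance $I/(2N)$, in dimension $d\ge N/2$. Its density is at most $(N/\pi)^{d/2}$. Therefore
$$\alpha\le\Big(\frac N\pi\Big)^{d/2}\int_{\Re^d}\exp\Big(\frac d2-\frac{d\|y\|^2}{4\epsilon}\Big)dy\le(22\epsilon)^{d/2}<\frac14,$$
a contradiction.

*A delay recursion.* Let $X_j\ge0$ be nondecreasing and let $a\ge0$. If $X_j\le X_{j-1}+aX_{(j-D)_+}$ for $1\le j\le n$, then summing over successive blocks of length $D$ gives
$$X_n\le X_0(1+aD)^{\lceil n/D\rceil}.\tag{16}$$
We derive such a recursion in each case. Fix $j\ge1$ and use Lemma 4.3 with $t=(j-D)_+$, $t'=j-1$ and $c=x_j$. The number of revealed samples is $L=t'-t\le D-1$. The columns of $U$ will be orthonormal vectors in $\mathrm{Range}(Q_j)$, so that
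$$\sigma_j\ge\|U^T(\theta-x_j)\| .$$

*Case (a).* The space $\mathrm{Range}(Q_j)\cap K$ has dimension at least $d=m-D+1\ge3$. Let $U=T$ consist of $d$ orthonormal vectors in it, selected measurably by the Gram–Schmidt procedure. By (10) and (6), $w_j\le J_t/(m-D-1)^2$. Thus
$$J_j\le J_{j-1}+\frac{k+2}{(m-D-1)^2}\,J_{(j-D)_+}.$$

*Case (b).* The same intersection contains a unit vector $U=T$. By (11) and (9),
$$H_j\le H_{j-1}+30N^{1/4}H_{(j-m)_+}.$$

*Case (c).* Now $Q_j$ is deterministic. Let the columns $q_1,\ldots,q_m$ of $U$ be an orthonormal basis of its range. Let $a_i$ be the projection of $q_i$ on $K\cap\{q_l:l\ne i\}^\perp$, and let $T$ have columns $a_i/\|a_i\|^2$. Then $U^TT=I_m$ and $\mathrm{Range}(T)\subset K$.

The space $\{q_l:l\ne i\}^\perp$ has dimension $k+1$, and $K$ cuts out of it a uniformly random subspace of codimension $L$. So $\|a_i\|^{-2}$ is distributed as $1+\chi^2_L/\chi^2_{k+1-L}$, with independent chi-square variables. Hence
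$$\mathbb E\|a_i\|^{-2}=\frac{k-1}{k-L-1}\le\frac k{k-D}.$$
The matrix $T$ depends only on the revealed features, so it is independent of $S_t$. By (10) and (7),
$$w_j\le\frac{A_t\,\mathbb E\,\mathrm{tr}(T^TT)}{(m-2)^2}\le\frac{9kA_t}{m(k-D)}.$$
Thus
$$A_j\le A_{j-1}+\frac{27k}{m(k-D)}\,A_{(j-D)_+}.$$

*Case (d).* Let $U$ be a fixed unit vector in $\mathrm{Range}(Q_j)$. Let $a$ be its projection on $K$, and put $T=a/\|a\|^2$. The calculation of case (c), in dimension $N$, gives $\mathbb E\|T\|^2=(N-2)/(N-L-2)\le2$. Since $T$ is independent of $\Lambda_t$, (11) gives $\mathbb E\sigma_j^{-1/2}\le6H_t$. Thus
$$H_j\le H_{j-1}+36N^{1/4}H_{(j-D)_+}.$$

*Conclusion.* Insert (16) into (14) and (15). This gives
$$\alpha\le36\epsilon R^{\lceil n/D\rceil}\quad\text{in (a), (c)},\qquad
\alpha^4\le5000N^2\epsilon R^{\lceil n/D\rceil}\quad\text{in (b), (d)}.$$
These bounds involve neither $\nu$ nor the seed. They therefore hold for $\nu=0$ and for randomized schemes. Now use $\alpha\ge1/4$, noting that $256\cdot5000N^2\le R^2$ in cases (b) and (d). □

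## 5 Optimal rates of convergence

### 5.1 Sample complexity in dimension $N$

**Theorem 1** *Under Assumption 1.1, let $N\ge3$, $1\le k<N$, $\nu\ge0$ and $0<\epsilon\le10^{-5}$. Then both relations in (1) hold.*

**Proof :** *Upper bounds.* Suppose $N<6m$. Since $\ell\le k/m$, we have $N^2/k\le36m/\ell$. So (3) with $b=1$ gives both bounds.

Suppose $N\ge6m$. Then $k-2\ge N/2$, and
$$\frac mk\le\frac m{k-2}\le\frac{2m}N\le\exp(-\ell/2).$$
Take $i=\lceil2\ell^{-1}\log(1/\epsilon)\rceil$. Lemma 3.2 with $\tau=k$ gives accuracy $4\epsilon+3\nu^2$ with $(i+1)(2k+1)$ samples. Lemma 3.3 gives the same accuracy with $im+2k+1$ samples. By (3), a further $CN(1+\nu^2/\epsilon)$ gradient steps give accuracy $\epsilon$.

*Lower bounds.* The first and last terms of (1) come from (12). Since $D\le N<2n$ and $144\le\epsilon^{-1/2}$, (13) implies
$$n\ge\frac D{14\log R}\log\frac1\epsilon .$$
For general schemes it remains to choose a case of Proposition 4.1 with $(\log R)/D\le C\ell/m$.

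- If $m\le5$, use (b). Here $\ell\ge\log(6/5)$ and $\log N\le\ell+\log5$.
- If $m\ge6$ and $k\le m$, use (a) with $D=1$. Here $\log R\le27k/m^2$ and $\ell\ge k/(2m)$.
- If $k>m\ge6$, use (a) with $D=\lfloor m/2\rfloor$. Here $R\le1+5N/m$ and $\ell\ge\log2$.

For oblivious schemes we need $(\log R)/D\le C\ell/N$.

- If $k\le m$, then $m\ge N/2$ and the bound for general schemes suffices.
- If $k>m\ge3$, use (c) with $D=\lfloor k/2\rfloor\ge N/6$. Here $R\le1+27N/m$ and $\ell\ge\log2$.
- If $m\le2$, use (d). Here $D\ge N/3$ and $\log R\le C\ell$. □

We next find the leading constants. For $\nu=0$ and fixed $N,k$, let $\rho_{\rm ad}$ be any limit point of $\log(1/\epsilon)/n_{\rm ad}(\epsilon)$ as $\epsilon\downarrow0$. Define $\rho_{\rm ob}$ likewise.

**Theorem 2** *Under Assumption 1.1, let $\nu=0$ and $1\le k<N$.*

*(i) If $m\ge3$, both $\rho_{\rm ad}$ and $\rho_{\rm ob}$ lie in the interval*
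$$\Big[\frac k{N(N+2)},\ \frac{k+2}{(m-2)^2}\Big].$$
*In particular, both equal $(1+o(1))k/N^2$ as $k\to\infty$ with $k/N\to0$.*

*(ii) As $N/m\to\infty$, $\rho_{\rm ad}=(1+o(1))\,\ell/m$. If in addition $m\ge3$, then $\rho_{\rm ob}=(1+o(1))\,\ell/N$.*

**Proof :** Each case of Proposition 4.1 bounds the relevant limit points by $(\log R)/D$. Part (i) follows from case (a) with $D=1$ and from Lemma 3.1.

For (ii), note that $\ell\to\infty$ and $k/N\to1$. Fix $\delta\in(0,1/2)$, and let $C_\delta$ denote constants depending only on $\delta$. Lemma 3.3, and Lemma 3.2 with $\tau=\lceil\delta k\rceil$, eventually give
$$\rho_{\rm ad}\ge\frac{\ell-\log2}m,\qquad\rho_{\rm ob}\ge\frac{\ell-C_\delta}{(1+\delta)k+2}.$$

If $m\ge4/\delta$, use (a) with $D=\lceil(1-\delta)m\rceil$. Then $m-D-1\ge\delta m/2$, so $R\le1+4N/(\delta^2m)$. If $m<4/\delta$, use (b). Either way,
$$\rho_{\rm ad}\le\frac{\ell+C_\delta}{(1-\delta)m}.$$
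For oblivious schemes with $m\ge3$, use (c) with $D=\lfloor(1-\delta)k\rfloor$. Then $R\le1+27N/(\delta m)$, so $\rho_{\rm ob}\le(\ell+C_\delta)/D$. Let $N/m\to\infty$ and then $\delta\downarrow0$. □

### 5.2 The choice of $N$ in Hilbert space

Identify the closed span of all the $\varphi_i$ in $\mathscr H$ with the space of square summable sequences. Allow base points and $k$-dimensional subspaces anywhere in this space. The scheme observes $Y_n-f_{x_n}(\xi_n)$, where $Y_n=f_\theta(\xi_n)+\nu g_n$, and the values $f_v(\xi_n)$ for $v$ in a basis of its subspace. In Definition 1.2 replace the unit ball by the compact ellipsoid
$$E_s=\Big\{\theta:\sum_i i^{2s}\theta(i)^2\le1\Big\},\qquad s>0 .$$
The semi-axes of $E_1$ decay like those of the $W^{1,2}$ ball considered in [9], although our $\varphi_i$ are not smooth.

**Theorem 3** *For each $s>0$ there is $\epsilon_s>0$ with the following property. Let $k\ge1$, $\nu\ge0$, $0<\epsilon\le\epsilon_s$ and $M=\epsilon^{-1/(2s)}$. Up to factors depending only on $s$, the sample complexity over $E_s$ is*
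$$M\Big(1+\frac Mk\Big)\Big(1+\frac{\nu^2}\epsilon\Big),$$
*both for general and for oblivious schemes.*

**Proof :** *Lower bound.* Let $N=\lfloor(10^5\epsilon)^{-1/(2s)}\rfloor$, which is at least $3$ for small $\epsilon$. Let $k'=\min\{k,N\}$. The set $E_s$ contains the ball of radius $N^{-s}$ in the first $N$ coordinates.

For $\theta$ in this ball, any scheme can be simulated by a scheme of rank $k'$ in $\Re^N$. The simulator truncates the base point and selects a subspace containing the truncation of the requested one. It generates the features with indices above $N$ from its seed.

Rescale by $N^s$. The accuracy becomes $\epsilon N^{2s}\le10^{-5}$, and $\nu^2/\epsilon$ is unchanged. By (12), $n>N/2$ and $n\ge\nu^2N^2/(432k'\epsilon)$. If $k\le N/2$, Theorem 1 also gives $Cn\ge m/\ell\ge N^2/(4k)$. Together these show
$$Cn\ge\frac{N^2}{k'}\Big(1+\frac{\nu^2}\epsilon\Big),$$
which has the stated order.

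*Upper bound.* Let $N_i=2^i$, and let $\theta^{(i)}$ be the truncation of $\theta$ to $N_i$ coordinates. Then $\|\theta-\theta^{(i)}\|^2\le N_i^{-2s}$. We arrange that stage $i$ ends at a point $x\in\Re^{N_i}$ with
$$\mathbb E\|x-\theta^{(i)}\|^2\le N_i^{-2s}.$$
For $i=0$ take $x=0$.

Stage $i\ge1$ begins with $\mathbb E\|x-\theta^{(i)}\|^2\le2^{2s+1}N_i^{-2s}$. The omitted coordinates act as independent Gaussian noise, so the total noise variance is at most $\nu^2+N_i^{-2s}$. Apply Lemma 3.1 $\lceil2s+1\rceil$ times, with rank $\min\{k,N_i\}$. This takes at most
$$C_sN_i(1+N_i/k)(1+\nu^2N_i^{2s})$$
samples, where $C_s$ depends only on $s$. Stop at the first $i$ with $2N_i^{-2s}\le\epsilon$. These bounds grow geometrically in $i$, so their sum has the stated order. □

Thus, without noise, the best mean square error over $E_s$ after $n$ samples is of order $\min\{n,\sqrt{nk}\}^{-2s}$ for large $n$. It is attained with $N$ of order $\min\{n,\sqrt{nk}\}$. Subspaces of logarithmic dimension halve the exponent of $n$, relative to subspaces of unrestricted dimension.

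## 6 Conclusions

For Gaussian least squares we have determined the order of the sample complexity of subspace schemes for every $k<N$, both for general schemes and for subspaces chosen independently of the data. The two answers differ in the time a scheme must wait before new samples can reduce the error throughout its hidden subspace. When $k$ is close to $N$, this time is about $N-k$ for adaptive subspaces and about $N$ for oblivious ones.

Since this problem satisfies the convexity assumption of [9], the lower bounds limit any worst-case guarantee for subspace schemes on a class of costs that contains it. The matching upper bounds are proved only for the Gaussian problem. We have not determined the leading constants when $k$ is bounded, when $k/N$ tends to a limit in $(0,1)$, or for oblivious schemes with $N-k\le2$. Nor do the results cover schemes that revise the subspace while examining a single sample.
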